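# LEARNING DICTIONARIES WITH LOW-RANK ATOMS FROM FEWER SIGNALS THAN ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionaries whose atoms are low-rank matrices have been observed to work well when training data are limited. We prove that the rank constraint changes both how much data dictionary learning needs and how hard it is to compute. Suppose each signal combines at most $s$ out of $J$ generic atoms of size $n_1\times n_2$ and rank $r$, and let $m=\min(n_1,n_2)$. If $s\le(1-1/K)\,m/r$ for a fixed $K$, a polynomial-time algorithm exactly recovers every atom that is used by $K$ signals. The supports and $J$ are arbitrary, and the coefficients need only avoid explicit coincidences. This threshold is sharp to within one unit of sparsity. With random supports and arbitrary coefficients, the whole dictionary is recovered as soon as every atom has appeared once. This takes about $(J/s)\ln J$ signals, whereas unstructured atoms need at least $J$. The output globally minimizes the nonconvex $\ell_0$ learning objective. We also prove stability to noise up to the same sparsity threshold in the smoothed model.

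***Index Terms*—** Dictionary learning, low-rank atoms, exact recovery, sample complexity, smoothed analysis.

## 1. INTRODUCTION

Many methods for imaging and inverse problems represent signals as sparse combinations of learned atoms. In dictionary learning (DL), one observes $Y=DX\in\mathbb C^{n\times N}$ and seeks the dictionary $D\in\mathbb C^{n\times J}$ and the codes $X\in\mathbb C^{J\times N}$, whose columns have at most $s$ nonzeros. Ravishankar, Moore, Nadakuditi, and Fessler [1] proposed to reshape signals and atoms into $n_1\times n_2$ matrices $Y_i$ and $D_j$, where $n=n_1n_2$, and to constrain the rank of each atom. Their learning problem is

$$
\text{(P1)}\quad \min_{D',X'}\ \sum_{i=1}^N\Big\|Y_i-\sum_{j=1}^J x'_{ji}D'_j\Big\|_F^2+\lambda^2\|X'\|_0
\quad\text{s.t. } \operatorname{rank}D'_j\le r,\ \ \|D'_j\|_F=1,\ \ |x'_{ji}|\le L .
$$

They showed, under nondegeneracy assumptions, that block coordinate descent accumulates only at critical points of (P1). Their experiments suggested that low-rank atoms help when data are limited or corrupted. It remained open whether the true atoms can be found, and how much data the rank constraint saves.

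For unstructured atoms, polynomial-time recovery is known under probabilistic models of the codes [2–5], in some cases at nearly linear sparsity. Awasthi and Vijayaraghavan [6] allow many supports to be arbitrary, but their algorithm needs random values and a portion of random supports. Deterministic uniqueness theorems [7] come without efficient algorithms. No method can recover unstructured atoms when $N<J$, because $X$ then has a left null vector. For sums of Kronecker-structured dictionaries, local identifiability is studied in [8].

Learning low-rank atoms also amounts to decomposing an $n_1\times n_2\times N$ tensor into $J$ terms. The methods of [9, 10] require $J\le N$. For $r=1$, Koszul–Young flattenings [11] and the recent algorithm under Kruskal-type conditions [12] handle a number of terms linear in $n_1+n_2+N$. For random $m\times m\times m$ tensors, sum-of-squares methods reach about $m^{3/2}$ terms [4]. These tensor methods do not use the sparsity of $X$.

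In this work, we use sparsity and low rank together. A sparse combination of low-rank atoms is a singular matrix, and linear dependencies among the kernels of a few signals reveal the atoms they share. This gives an algorithm that needs only a bounded number of signals per atom and no distribution on the codes (Theorem 1). We prove a matching impossibility result (Theorem 2), global optimality for (P1) (Theorem 3), an exactly optimal sample size for random supports (Theorem 4), and stability to noise (Theorems 5 and 6).

Several ingredients have precedents. Subspace intersections are used in DL [5] and in multiview analysis [13]. Our splitting step combines Wedderburn–Guttman rank reduction [14] with Jennrich's diagonalization [15]. For generic matrices, the intersection identity in Lemma 1 also follows from the formula of Brakensiek, Gopi, and Makam [16, Theorem 1.15]. We prove it by differentiation, because that proof can be made quantitative (Lemma 2). The smoothed model follows [17].

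## 2. PROBLEM FORMULATION AND ALGORITHM

This section describes the signal model, the algorithm, and its guarantees for noiseless data.

### 2.1. Signal Model and Regular Dictionaries

After transposing if necessary, assume $n_1\ge n_2=m>r$. The signals are

$$
Y_i=\sum_{j\in S_i}x_{ji}D_j,\qquad D_j=U_jV_j^H,\qquad 1\le|S_i|\le s, \tag{1}
$$

where $U_j\in\mathbb C^{n_1\times r}$, $V_j\in\mathbb C^{m\times r}$, and $x_{ji}\ne0$ exactly when $j\in S_i$. In that case signal $i$ *uses* atom $j$. Except in Theorem 2, we assume that $K\ge2$ is an integer with

$$
K(m-sr)>m-r,\qquad\text{that is,}\qquad s<\Big(1-\frac1K\Big)\frac mr+\frac1K. \tag{2}
$$

In particular, $sr<m$.

For a set $A$ of atoms, let $U_A$ concatenate the $U_j$ with $j\in A$, and let $\mathcal U_A$ be its column space. Define $V_A$ and $\mathcal V_A$ likewise. A list of nonzero subspaces is *independent* if its sum is direct. It is a *circuit* if it is dependent while every proper sublist is independent. Every dependent list contains a circuit.

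We call the dictionary *regular* if the following conditions hold.

- **(R1)** $U_A$ and $V_A$ have full column rank whenever $|A|r\le m$.
- **(R2)** Suppose $|A_a|r<m$ for $1\le a\le k$, and $\mathcal V_{A_1}^\perp,\dots,\mathcal V_{A_k}^\perp$ form a circuit. Then, with $A=\bigcap_aA_a$, we have $\bigcap_a\mathcal U_{A_a}=\mathcal U_A$ and $\bigcap_a\mathcal V_{A_a}=\mathcal V_A$.

Subspaces of dimension above $m/2$ in $\mathbb C^m$ intersect even when they have no atom in common. Condition (R2) says that circuits have no such spurious intersections. The next lemma explains why.

Let $W$ be a complex matrix with $d$ rows. Let $A_1,\dots,A_k$ be sets of fewer than $d$ column indices, and let $\mathcal W_A$ be the span of the columns in $A$. On tuples of vectors with $\operatorname{supp}c_a\subseteq A_a$, define the linear map

$$
T_W(c_1,\dots,c_k)=\big(W(c_a-c_1)\big)_{a=2}^k .
$$

**Lemma 1** *Suppose that $T_W$ has the largest possible rank among matrices of the size of $W$, and that the $\mathcal W_{A_a}^\perp$ form a circuit. Then every element of $\ker T_W$ satisfies $c_1=\dots=c_k$. Consequently, $\bigcap_a\mathcal W_{A_a}=\mathcal W_{\cap_aA_a}$.*

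*Proof:* Choose $b_a\in\mathcal W_{A_a}^\perp$, not all zero, with $\sum_ab_a=0$. By minimality, every $b_a$ is nonzero and $b_2,\dots,b_k$ are linearly independent.

Let $(c_a)\in\ker T_W$, and let $\dot W$ be any matrix. The rank of $T_{W+\tau\dot W}$ is constant for small real $\tau$, so $(c_a)$ extends to a smooth curve $(c_a(\tau))$ in its kernel. The vector $z(\tau)=(W+\tau\dot W)c_a(\tau)$ does not depend on $a$. At $\tau=0$ we have $\dot z=\dot Wc_a+W\dot c_a$. Since $\dot c_a$ is supported in $A_a$, we also have $b_a^HW\dot c_a=0$. Therefore

$$
0=\sum_ab_a^H\dot z=\sum_ab_a^H\dot Wc_a .
$$

As $\dot W$ is arbitrary, $\sum_ab_ac_a^H=0$. Subtracting $(\sum_ab_a)c_1^H=0$ gives $\sum_{a\ge2}b_a(c_a-c_1)^H=0$. Hence all the $c_a$ are equal, and their common value is supported in $\bigcap_aA_a$. ■

**Proposition 1** *The dictionary is regular for all factors $(U_j,V_j)_{j=1}^J$ outside a proper algebraic subset.*

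*Proof:* Let $U$ and $V$ concatenate all the factors, and identify each atom with its $r$ columns. A circuit in $\mathbb C^m$ has at most $m+1$ members, so only finitely many lists matter. Outside a proper algebraic subset, (R1) holds and all the associated maps $T_U$ and $T_V$ have maximal rank.

For a circuit as in (R2), Lemma 1 shows that $\ker T_V$ consists of the constant tuples. Padding $V$ with $n_1-m$ zero rows does not change this kernel. Hence $\dim\ker T_U\le\dim\ker T_V$ by maximality. Since $\ker T_U$ contains the constant tuples, it contains nothing else. Both identities in (R2) follow. ■

Regularity places no restriction on $J$ or on the coherence of the atoms.

### 2.2. Algorithm and Computational Cost

The algorithm breaks each signal into smaller and smaller pieces. A *piece* of signal $i$ is a matrix $\sum_{j\in A}x_{ji}D_j$ with $\emptyset\ne A\subseteq S_i$. The algorithm knows this matrix but not its index set $A$. By (R1), the piece has rank $r|A|$, column space $\mathcal U_A$, and kernel $\mathcal V_A^\perp$.

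#### 2.2.1. Splitting Step

Take an ordered list of pieces $P_1,\dots,P_k$ whose kernels form a circuit. Let $E$ and $F$ be orthonormal bases of $\bigcap_a\operatorname{col}(P_a)$ and $\bigcap_a\operatorname{col}(P_a^H)$. If these spaces are zero, discard the list. Otherwise compute

$$
B_a=F^HP_a^\dagger E,\qquad M=B_2^{-1}B_1,\qquad Q_\mu=E\,\Pi_\mu B_1^{-1}F^H. \tag{3}
$$

Here $\dagger$ is the pseudoinverse, $\mu$ ranges over the eigenvalues of $M$, and $\Pi_\mu$ is the spectral projector of $M$ for $\mu$.

**Proposition 2** *Let the dictionary be regular. Let $P_a$ be the piece of signal $i_a$ with index set $A_a$, and put $A=\bigcap_aA_a$. The list is discarded exactly when $A=\emptyset$. Otherwise (3) is well defined, the eigenvalues of $M$ are the ratios $x_{ji_2}/x_{ji_1}$ with $j\in A$, and*

$$
Q_\mu=\sum_{j\in A:\ x_{ji_2}=\mu x_{ji_1}}x_{ji_1}D_j . \tag{4}
$$

*Proof:* By (R2), the two intersections are $\mathcal U_A$ and $\mathcal V_A$. If $A\ne\emptyset$, then $E=U_A\alpha$ and $F=V_A\beta$ for invertible matrices $\alpha$ and $\beta$.

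Write $P_a=U_{A_a}\widehat X_aV_{A_a}^H$, where $\widehat X_a$ is diagonal and repeats each coefficient $r$ times. By (R1), $P_a^\dagger=(V_{A_a}^H)^\dagger\widehat X_a^{-1}U_{A_a}^\dagger$. The matrices $U_{A_a}^\dagger U_A$ and $V_{A_a}^\dagger V_A$ are coordinate inclusions. If $X_a$ is the block of $\widehat X_a$ indexed by $A$, it follows that

$$
B_a=\beta^HX_a^{-1}\alpha,\qquad M=\alpha^{-1}X_2X_1^{-1}\alpha. \tag{5}
$$

Thus $\Pi_\mu=\alpha^{-1}\mathbf 1_\mu\alpha$, where $\mathbf 1_\mu$ selects the coordinates with ratio $\mu$. Substitution gives $Q_\mu=U_A\mathbf 1_\mu X_1V_A^H$, which is (4). ■

#### 2.2.2. Overall Algorithm and Computational Cost

Start with one piece per signal, namely $Y_i$. Search all ordered lists of at most $K$ current pieces for one that admits the splitting step and for which at least two of the matrices $Q_\mu$ and $P_1-\sum_\mu Q_\mu$ are nonzero. Replace $P_1$ by those nonzero matrices, and repeat. When no such list exists, output the pieces of rank $r$.

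By Proposition 2 and induction, the pieces of signal $i$ always correspond to a partition of $S_i$. So there are at most $Ns$ pieces and at most $Ns$ replacements. For fixed $K$, the cost is $(Ns)^{K+1}\operatorname{poly}(n)$ operations, in exact arithmetic with SVDs and eigendecompositions as primitives. The algorithm needs neither an initialization nor the value of $J$.

### 2.3. Exact Recovery and Its Threshold

We say that a used atom $j$ is *recovered* if $x_{ji}D_j$ is output for every signal $i$ that uses it. Distinct atoms of a regular dictionary are not proportional, by (R2) applied to two singletons. So when all atoms are recovered, grouping proportional outputs gives $D$ and $X$ up to permutation and scaling.

A *relation* for atom $j$ is a pair $(l,\mu)$ with $l\ne j$ and $\mu\ne0$. A signal $i$ that uses $j$ *satisfies* it if $x_{li}=\mu x_{ji}$. Atom $j$ is *$K$-diverse* if there is no collection of at most $K-1$ relations such that every signal using $j$ satisfies one of them.

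**Theorem 1** *Let the dictionary be regular and let (2) hold. For every code matrix $X$ in (1):*

1. *Every output is one of the terms $x_{ji}D_j$.*
2. *Every $K$-diverse atom is recovered.*
3. *If all atoms of a signal except possibly one are recovered, then so is that one.*
4. *If $K=2$, a used atom $j$ is recovered if and only if no other row of $X$ is a nonzero multiple of row $j$.*

*Proof:* A piece of rank $r$ has a single index, which proves the first claim.

Call two pieces *similar* if they have the same index set and proportional coefficients. Consider at most $K$ final pieces that share an atom and whose kernels form a circuit. No ordering of them produces a split. By Proposition 2, they are therefore all similar.

Fix a used atom $j$. Let $P_1,\dots,P_t$ represent the similarity classes of the final pieces that contain $j$, with index sets $A_1,\dots,A_t$. By the previous paragraph, any $\min(t,K)$ of their kernels are independent. Each kernel has dimension at least $m-sr$ and lies in $\mathcal V_{\{j\}}^\perp$, which has dimension $m-r$. Hence (2) gives

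$$
t\le K-1,\qquad \sum_{a=1}^t(m-r|A_a|)\le m-r. \tag{6}
$$

If some $A_a$ equals $\{j\}$, then (6) forces $t=1$, so $j$ is recovered. This proves the third claim, because the remaining atom of that signal forms a piece by itself.

Otherwise, each $A_a$ contains an atom $l_a\ne j$, and the ratio of the coefficients of $l_a$ and $j$ is constant on class $a$. These $t\le K-1$ relations cover all signals that use $j$. So $j$ is not $K$-diverse, which proves the second claim.

If $K=2$, then $t=1$ for every used atom. Suppose a final piece contains both $j$ and $l$. Then every signal using either atom has a piece similar to it, so rows $j$ and $l$ are proportional. Conversely, for any $K$, formula (4) and induction show that no step separates two atoms with proportional rows. ■

The fourth claim is a complete characterization of identifiability in its range. Indeed, if row $l$ is $\mu$ times row $j$, the data depend on these two atoms only through $D_j+\mu D_l$. This matrix has a continuum of decompositions into two matrices of rank $r$.

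For example, take $r=1$ and $n_1=m$ even, and let $X$ be the edge–vertex incidence matrix of the complete bipartite graph with $m/2$ vertices on each side. Then $m$ signals determine $m^2/4$ atoms, and the algorithm finds them.

For generic coefficients, no relation is satisfied by two signals. This gives the following corollary.

**Corollary 1** *Fix any supports of size at most $s$, where (2) holds. For almost all factors and almost all nonzero coefficients, every atom used by at least $K$ signals is recovered.*

The next theorem shows that no method can give this guarantee at a substantially larger sparsity.

**Theorem 2** *Suppose atom 1 is used by exactly $K$ signals. Suppose each of them has $s-1\ge1$ further atoms that no other signal uses, and that*

$$
s>\Big(1-\frac1K\Big)\frac mr+1 . \tag{7}
$$

*Then, for almost all factors and all nonzero coefficients, a continuum of regular dictionaries with pairwise nonproportional first atoms generates the same signals with the same supports. For $r=1$, it suffices that $s>(1-1/K)m+1/K$.*

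*Proof:* Condition (7) reads $K(m-(s-1)r)<m$. For generic factors, the codimensions of the $K$ spaces $\mathcal V_{S_i\setminus\{1\}}$ therefore sum to less than $m$. So these spaces share a nonzero vector $v$. They do not depend on $V_1$, so $v\notin\mathcal V_{\{1\}}$ for almost every $V_1$.

Let $\Delta=[v,0,\dots,0]\in\mathbb C^{m\times r}$. For each of the $K$ signals, write $\Delta=\sum_{l\in S_i\setminus\{1\}}V_lC_l$. For real $\tau$, replace

$$
V_1\ \text{by}\ V_1+\tau\Delta,\qquad U_l\ \text{by}\ U_l-\tau\frac{x_{1i}}{x_{li}}U_1C_l^H\quad(l\in S_i\setminus\{1\}).
$$

The changes cancel in (1). The new first atoms are pairwise nonproportional, because $v\notin\mathcal V_{\{1\}}$. For small $\tau$, the factors remain in the open set of Proposition 1.

For $r=1$, the weaker condition reads $K(m-s)<m-1$. The $K$ spaces $\mathcal V_{S_i}$ then share a vector $v$ that is not parallel to $V_1$. Put $V_1'=V_1+\tau v$. For each of the $K$ signals, write $v=\sum_{l\in S_i}t_lV_l$. Then $V_1=(V_1'-\tau\sum_{l\ne1}t_lV_l)/(1+\tau t_1)$ for small $\tau$. Substituting this into (1) only rescales $x_{1i}$ and slightly changes the $U_l$ with $l\in S_i\setminus\{1\}$. ■

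At most one integer $s$ satisfies neither (2) nor (7). For $r=1$, only the case of equality in (2) is left undecided.

### 2.4. Global Optimality for the Learning Problem

We now scale the atoms to unit Frobenius norm and return to (P1). The competing dictionaries in (P1) need not be regular.

**Theorem 3** *In the setting of Theorem 1, suppose all $J$ atoms are recovered. Let $L\ge\max|x_{ji}|$, and let $\lambda>0$ be smaller than every nonzero singular value of every $Y_i$. Then $(D,X)$ is a global minimizer of (P1). If $2sr\le m$, it is the only one up to permutations and phases. In the whole range (2), the same uniqueness holds for all such $(D,X)$ outside a null set, for each support pattern.*

*Proof:* Let $s_i=|S_i|$, and suppose a competitor $(D',X')$ uses $s_i'$ atoms for signal $i$. If $s_i'<s_i$, the Eckart–Young theorem shows that its squared residual exceeds $\lambda^2(s_i-s_i')$. So signal $i$ costs at least $\lambda^2s_i$, with equality only if $s_i'=s_i$ and the fit is exact. This proves optimality.

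Now let $(D',X')$ be any minimizer. It writes $Y_i$, which has rank $rs_i$, as a sum of $s_i$ matrices of rank at most $r$. So each atom $D_a'$ used for signal $i$ has rank $r$, with $\operatorname{col}(D'_a)\subseteq\mathcal U_{S_i}$ and $\operatorname{col}(D_a'^H)\subseteq\mathcal V_{S_i}$.

*The case $2sr\le m$.* We can write such an atom as $D_a'=UZ_aV^H$, where $Z_a\in\mathbb C^{Jr\times Jr}$ has rank $r$ and is supported on the blocks $S_i\times S_i$. By (R1) applied to $S_i\cup S_{i'}$, the matrix $Z_a$ does not depend on the signal chosen. Put $Z_a=0$ for unused atoms. Then

$$
\operatorname{diag}(x_{1i},\dots,x_{Ji})\otimes I_r=\sum_ax'_{ai}Z_a\qquad\text{for all } i. \tag{8}
$$

Choose $w\in\mathbb C^N$ such that $Xw$ has no zero entry, and put $\Lambda=\operatorname{diag}(Xw)\otimes I_r$. The $J$ matrices $R_a=(X'w)_aZ_a\Lambda^{-1}$ have rank at most $r$ and sum to the identity. They are therefore complementary projections of rank $r$. Equation (8) becomes

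$$
\operatorname{diag}\Big(\frac{x_{ji}}{(Xw)_j}\Big)_{j}\otimes I_r=\sum_a\frac{x'_{ai}}{(X'w)_a}R_a .
$$

No two rows of $X$ are proportional, since all atoms were recovered. By interpolation, each of the $J$ coordinate block projections is a polynomial in the left-hand sides. It is thus a linear combination of the $R_a$. Being a projection of rank $r$, it equals one of them. So, after a permutation, each $D_a'$ is a multiple of $D_a$, and (8) identifies the codes.

*The general case.* First, $(D,X)$ is the only regular $J$-atom representation of its data with sparsity at most $s$, up to permutations and phases. This follows by applying the first claim of Theorem 1 to any other such representation, since the algorithm sees only the data. It remains to exclude minimizers that use fewer atoms or are not regular.

We count real semialgebraic dimensions [18]. Let $q>1$ be the dimension of the manifold of unit-norm matrices of rank $r$, and let $\omega=\sum_is_i$. Representations with $J'$ such atoms and $\omega$ nonzeros have dimension $J'q+2\omega$. The $J'$ phases act freely and preserve the data. So the resulting data have dimension at most $J'(q-1)+2\omega$. For $J'=J$, restricting to irregular dictionaries lowers this bound, by Proposition 1.

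Let $\mathcal Y$ be the set of data having such a representation with $J'<J$ or with an irregular dictionary. Then $\dim\mathcal Y<J(q-1)+2\omega$. Consider the pairs $(D,X)$ with the given supports that are unique among regular representations and have data in $\mathcal Y$. They form a semialgebraic set, on which the data map has fibers of dimension at most $J$. This set has dimension less than $Jq+2\omega$, so it is null. ■

## 3. LIMITED AND CORRUPTED DATA

This section treats the number of training signals, noise, and compressed measurements.

### 3.1. Number of Training Signals

An atom that has never been used cannot be learned. For random supports, this turns out to be the only obstacle.

**Theorem 4** *Fix $K$ and $\zeta>0$. Let $J\to\infty$, with $s\le J^{1-\zeta}$ and with (2) in force. Let $S_1,S_2,\dots$ be independent uniform $s$-subsets of the atoms, and let $N_*$ be the least $N$ for which $S_1,\dots,S_N$ cover all atoms. With probability tending to one, $N_*=(1+o(1))(J/s)\ln J$, and the algorithm recovers all atoms from the first $N_*$ signals. This holds simultaneously for all regular dictionaries and all nonzero coefficients.*

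*Proof:* Put $p=s/J\le J^{-\zeta}$. Fix $0<\varepsilon<\zeta/2$, and let $N_\pm=\lfloor(1\pm\varepsilon)p^{-1}\ln J\rfloor$. The expected number of atoms unused after $N_\pm$ signals is $J(1-p)^{N_\pm}=J^{\mp\varepsilon+o(1)}$. The events that different atoms are unused are negatively correlated, so the variance of this number is at most its mean. Hence $N_-<N_*\le N_+$ with probability tending to one. Since $\varepsilon$ is arbitrary, this gives the size of $N_*$.

A given pair of atoms lies in a given support with probability at most $p^2$. Let $h=\lceil3/\zeta\rceil$. The probability that some pair lies in $h$ of the first $N_+$ supports is at most $J^2(N_+p^2)^h\to0$. Outside this event, each relation is satisfied by fewer than $h$ of these signals, whatever the coefficients are.

Call an atom *rare* if fewer than $Kh$ of the first $N_-$ signals use it. Every atom that is not rare is then $K$-diverse among the first $N_*$ signals, and is recovered.

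A support meets a given pair with probability $p'\in[2p-p^2,2p]$. So, for fixed $i\le N_+$ and $j\ne l$, the probability that $j$ and $l$ are both rare and both in $S_i$ is at most

$$
p^2\,\Pr\big[\operatorname{Bin}(N_--1,p')<2Kh\big]\le p^2J^{-2+2\varepsilon+o(1)} .
$$

Summing over $i,j,l$ gives at most $J^{2\varepsilon-\zeta+o(1)}\to0$. Thus, with probability tending to one, no signal among the first $N_*$ contains two rare atoms. Each rare atom occurs in one of these signals, so the third claim of Theorem 1 recovers it. ■

When $s\gg\ln J$, a vanishing number of signals per atom therefore suffices. No algorithm can stop even one signal earlier.

### 3.2. Stability to Noise

Suppose we observe $\widetilde Y_i$ with $\|\widetilde Y_i-Y_i\|\le\eta$, where $\|\cdot\|$ is the spectral norm. For a set $\mathcal I$ of signals, let $G^U_{\mathcal I}$ be the sum of the orthogonal projectors onto the spaces $\mathcal U_{S_i}^\perp$ with $i\in\mathcal I$. Define $G^V_{\mathcal I}$ likewise. Let $\kappa\ge K$ satisfy the following conditions.

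- **(C1)** The singular values of every $U_{S_i}$ and $V_{S_i}$, and all nonzero $|x_{ji}|$, lie in $[1/\kappa,\kappa]$.
- **(C2)** For $|\mathcal I|\le K$, the nonzero eigenvalues of $G^U_{\mathcal I}$ and $G^V_{\mathcal I}$ are at least $1/\kappa$.
- **(C3)** For any two signals $i,i'$, distinct values among the ratios $x_{ji'}/x_{ji}$, $j\in S_i\cap S_{i'}$, differ by at least $1/\kappa$.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let the dictionary be regular, let (2) and (C1)–(C3) hold, and let $\eta\le\kappa^{-C}$. Given $\kappa$, an algorithm of cost $N^K\operatorname{poly}(n)$, for fixed $K$, outputs matrices that are each within $\kappa^C\eta$ of a nonzero term $x_{ji}D_j$. A term of atom $j$ is approximated whenever $j$ is used by $K$ signals, no two of which satisfy a common relation for $j$.*

*Proof:* Apply the splitting step to all circuits of at most $K$ original signals, without iterating, and keep the $Q_\mu$ of rank $r$.

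First let $\eta=0$. By (2), the kernels of the $K$ signals in the statement are dependent, so they contain a circuit. In that circuit, the ratio of atom $j$ is shared by no other atom. Thus (4) yields a term of atom $j$.

Now let $\eta>0$. Call two matrices *close* if they differ by at most $\kappa^{O(1)}\eta$, with an absolute exponent. We use Wedin's bounds [19]: for $P$ and $P'$ of equal rank,

$$
\|P^\dagger-P'^\dagger\|\le2\|P^\dagger\|\|P'^\dagger\|\|P-P'\|,\qquad \|PP^\dagger-P'P'^\dagger\|\le\|P^\dagger\|\|P-P'\| .
$$

The nonzero singular values of $Y_i$ lie in $[\kappa^{-3},\kappa^3]$. Discarding the singular values of $\widetilde Y_i$ below $\kappa^{-3}/2$ gives a matrix of the correct rank within $2\eta$ of $Y_i$. Its pseudoinverse and its row and column projectors are close to the true ones. So are the resulting estimates of $G^U_{\mathcal I}$ and $G^V_{\mathcal I}$.

By (C2), discarding the eigenvalues of these estimates below $1/(2\kappa)$ gives the correct ranks. The rank of $G^V_{\mathcal I}$ is the dimension of the sum of the kernels, so all circuits are identified correctly. The kernels of $G^U_{\mathcal I}$ and $G^V_{\mathcal I}$ are the two intersections in the splitting step. By Wedin's bounds again, the computed orthonormal bases are close to some valid choice of $E$ and $F$.

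In (5), the matrices $\alpha^{\pm1}$ and $\beta^{\pm1}$ have norm at most $\kappa$. Thus $\|B_a^{\pm1}\|\le\kappa^3$, and the computed $\widetilde B_a^{\pm1}$ and $\widetilde M$ are close to the true matrices. Moreover,

$$
\|(zI-M)^{-1}\|\le\kappa^2/\operatorname{dist}(z,\operatorname{spec}M). \tag{9}
$$

For large $C$, every eigenvalue of $\widetilde M$ is therefore within $1/(8\kappa)$ of an eigenvalue of $M$. By (C3), we can group them correctly by their mutual distances.

Integrate the difference of the two resolvents over the circle of radius $1/(2\kappa)$ about $\mu$. By (9), the spectral projector of the corresponding group is close to $\Pi_\mu$. The two projectors differ by less than one, so they have the same rank. Hence the algorithm keeps the correct matrices $Q_\mu$, and each is close to its true value. ■

The error bound has no dependence on the dimensions beyond $\kappa$. For $K=2$, this parameter can be an absolute constant.

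To see this, suppose $U_A$ and $V_A$ have full column rank and singular values in $[1/2,2]$ for all $|A|\le2s$. Normalized Gaussian factors have this property with high probability when $s(r+\ln J)$ is at most a small constant times $m$. For two supports $S$ and $S'$, let $z=U_Sc$ be a unit vector orthogonal to $\mathcal U_{S\cap S'}$. Then $1\le2\|c_{S\setminus S'}\|$, so $\operatorname{dist}(z,\mathcal U_{S'})\ge1/4$. Each nonzero principal angle $\phi$ between $\mathcal U_S$ and $\mathcal U_{S'}$ thus has $1-\cos\phi\ge1/32$. The nonzero eigenvalues of the sum of the two complementary projectors are among $1$, $2$, and $1\pm\cos\phi$. The same holds for $V$, so (C2) holds with $\kappa=32$.

If the coefficient bounds in (C1) and (C3) are also constant, Theorem 5 tolerates noise of constant spectral norm. Such noise can have energy of order $m$, while a signal has energy of order at most $sr$.

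### 3.3. Stability up to the Threshold

Above sparsity $m/(2r)$, signals can have large spurious intersections, and (C2) no longer follows from the conditioning of submatrices. It still holds with polynomial $\kappa$ after a small random perturbation of any instance.

**Theorem 6** *Fix any supports of size at most $s$, where (2) holds. Start from arbitrary factors and coefficients with entries of modulus at most one. Add independent $\mathcal N(0,\rho^2)$ variables, $0<\rho\le1$, to the real and imaginary parts of all factor entries and of all $x_{ji}$ with $j\in S_i$. For $0<\delta\le1/2$, with probability at least $1-\delta$, conditions (C1)–(C3) hold with $\kappa=(Nn/(\rho\delta))^{C_K}$, where $C_K$ depends only on $K$. On this event, almost surely, Theorem 5 applies to every atom used by at least $K$ signals.*

The main step is the following quantitative form of Lemma 1.

**Lemma 2** *Let $W$ have $d\ge2$ rows and be perturbed as in Theorem 6. Fix sets $A_1,\dots,A_k$ of fewer than $d$ columns. Let $\Gamma_a$ be the orthogonal projector onto $\mathcal W_{A_a}^\perp$, and let $\gamma$ be the least nonzero eigenvalue of $G=\sum_a\Gamma_a$. For $0<\delta\le1/2$,*

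$$
\Pr\big[\gamma<(\rho\delta/d)^{C_k}\big]\le\delta ,
$$

*where $C_k$ depends only on $k$.*

*Proof:* We may assume that $W$ has at most $kd$ columns. We work in the open set $\mathcal O$, of full measure, on which every submatrix $W_{A_a}$ has full column rank and the maps $T_W$ of all sublists have maximal rank. On $\mathcal O$, all intersection dimensions are constant. So the rank of $G$ is constant, and so is the collection of dependent sublists of $(\mathcal W_{A_a}^\perp)_a$.

We use induction on $k$. For $k=1$, we have $\gamma=1$.

*Case 1: some proper sublist is dependent.* It contains a circuit $\mathcal I$ with $2\le|\mathcal I|<k$. Let $\gamma_{\mathcal I}$ be the least nonzero eigenvalue of $\sum_{a\in\mathcal I}\Gamma_a$. By Lemma 1, this sum has kernel $\mathcal W_{\cap_{a\in\mathcal I}A_a}$.

Replace the sets indexed by $\mathcal I$ with their intersection, and let $G'$ and $\gamma'$ belong to the shorter list. Then $G\succeq\min(1,\gamma_{\mathcal I})G'$, and the two matrices have the same kernel. Thus $\gamma\ge\min(1,\gamma_{\mathcal I})\gamma'$. The induction hypothesis applies to both factors.

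*Case 2: every proper sublist is independent.* We show that $\sigma=\sqrt\gamma$ has a large gradient wherever it is small.

Take $\theta=(\rho\delta/d)^{C'}$, with $C'$ large in terms of $k$. With probability at least $1-\delta/2$, we have $\|W\|\le1/\theta$, $\|W_{A_a}^\dagger\|\le1/\theta$, and

$$
\Big\|\sum_{a'\ne a}v_{a'}\Big\|^2\ge\theta^2\sum_{a'\ne a}\|v_{a'}\|^2\qquad\text{for all } a\text{ and all } v_{a'}\in\mathcal W_{A_{a'}}^\perp. \tag{10}
$$

The first bound follows from Markov's inequality. The second follows from the Gaussian density bound, applied to the distance of each column from the span of the others. Inequality (10) is the induction hypothesis for the independent sublists of length $k-1$. Call this event $\mathcal E$.

The function $\sigma$ is locally Lipschitz on $\mathcal O$, so it is differentiable almost everywhere. Consider a point of $\mathcal E$ where it is differentiable and $\sigma\le\theta^4/16$. Let $z$ be a unit eigenvector of $G$ for $\gamma$, and put $b_a=\Gamma_az/\sigma$. Define $c_a$, supported in $A_a$, by $Wc_a=z-\sigma b_a$. Then

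$$
\sum_a\|b_a\|^2=1,\qquad \sum_ab_a=\sigma z,\qquad \|c_a\|\le1/\theta .
$$

To compute the gradient, project $z$ onto the range of $G$ at nearby matrices and normalize it. Its Rayleigh quotient is a smooth upper bound for $\gamma$, with equality at $W$. Hence $\dot\gamma=z^H\dot Gz$. For fixed $z$, the least-squares residual $\|\Gamma_az\|^2$ has derivative $-2\sigma\operatorname{Re}(b_a^H\dot Wc_a)$. Therefore

$$
\|\nabla\sigma\|=\|\Xi\|_F,\qquad \Xi=\sum_ab_ac_a^H .
$$

By (10), $\sigma+\|b_a\|\ge\theta(1-\|b_a\|^2)^{1/2}\ge\theta(1-\|b_a\|)$. Thus $\|b_a\|\ge\theta/4$ for every $a$. Let $\nu^2=\sum_{a\ge2}\|c_a-c_1\|^2$. Applying (10) to each column of

$$
\Xi-\sigma zc_1^H=\sum_{a\ge2}b_a(c_a-c_1)^H
$$

gives $\|\Xi\|_F\ge\theta^2\nu/4-\sigma/\theta$.

Let $A=\bigcap_aA_a$. Each coordinate outside $A$ vanishes in some $c_a$, so the part of $c_1$ outside $A$ has norm at most $\nu$. Also, $z$ is orthogonal to $\mathcal W_A\subseteq\ker G$. Hence

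$$
1=\operatorname{dist}(z,\mathcal W_A)\le\sigma+\nu/\theta .
$$

It follows that $\nu\ge\theta/2$ and $\|\nabla\sigma\|\ge\theta^3/16$. There are at most $2kd^2$ real coordinates, so some partial derivative has magnitude at least $g=\theta^3/(16d\sqrt{2k})$.

It remains to show that $\sigma$ is rarely both small and steep. Vary one real coordinate $\tau$ of $W$ and fix the others. Only one column moves. So each $\Gamma_a$ is either constant, or a constant minus $u_au_a^H/\|u_a\|^2$ with $u_a$ affine in $\tau$. After clearing denominators, $\det(G-y^2I)=0$ is a polynomial equation in $\tau$ of degree at most $2kd$. It holds identically for at most $d$ values of $y>0$.

Thus, for almost every $y$, the equation $\sigma(\tau)=y$ has at most $2kd$ solutions in $\mathcal O$. The area formula gives

$$
\operatorname{Leb}\{\tau:\ \sigma\le t,\ |\sigma'|\ge g\}\le\frac1g\int_{\{\sigma\le t\}}|\sigma'|\,d\tau\le\frac{2kdt}{g}.
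$$

Each coordinate has density at most $1/\rho$. Summing over the coordinates yields, for $t\le\theta^4/16$,

$$
\Pr[\mathcal E\text{ and }\sigma\le t]\le\frac{4k^2d^3t}{g\rho}.
$$

Taking $t$ to be a sufficiently large power of $\rho\delta/d$ makes this at most $\delta/2$. ■

*Proof of Theorem 6:* Apply Lemma 2 to $U$ and to $V$ for each of the at most $KN^K$ sets of signals, with failure probability $\delta/(4KN^K)$. This gives (C2) except with probability $\delta/2$.

Conditions (C1) and (C3) involve $\operatorname{poly}(N,n)$ quantities. The upper bounds follow from Markov's inequality. The lower bounds in (C1) follow from the Gaussian density bound, as in Lemma 2. For (C3), take $j\ne l$ in $S_i\cap S_{i'}$ and condition on all variables except $x_{ji'}$. The difference $x_{ji'}/x_{ji}-x_{li'}/x_{li}$ is then Gaussian with scale $\rho/|x_{ji}|$, and the density bound applies again. For large $C_K$, these failure probabilities sum to at most $\delta/2$.

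Finally, almost surely the dictionary is regular and no relation is satisfied by two signals. ■

For the random supports of Theorem 4 and $N=\lfloor(1+\varepsilon)(J/s)\ln J\rfloor$, a given atom is used fewer than $K$ times with probability $J^{-1-\varepsilon+o(1)}$. So all atoms of a smoothed instance are learned stably from $1+\varepsilon$ times the minimum number of signals.

### 3.4. Inverse Problem: Blind Compressed Sensing

Suppose all signals are observed through one compressive sensing map. Unstructured atoms then cannot be identified, since any element of its kernel may be added to an atom [20].

Low-rank atoms avoid this obstacle. Candès and Plan [21] showed that, with high probability, a real Gaussian map with $Ct(n_1+n_2)$ measurements lets nuclear norm minimization recover every real matrix of rank at most $t$. Here $C$ is an absolute constant. Apply this with $t=2sr$ to the real and imaginary parts of each $Y_i$. The recovery guarantees of Theorems 1 and 4 then hold from $O(sr(n_1+n_2))$ measurements per signal, which is far below $n$ when $sr\ll m$.

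## 4. CONCLUSIONS

This paper showed that low-rank atoms can be learned exactly and in polynomial time from a bounded number of occurrences, for arbitrary supports and arbitrarily many atoms. The sparsity up to which $K$ occurrences guarantee identifiability is $(1-1/K)m/r$, to within one. When all atoms are recovered, the algorithm solves (P1) globally, and for random supports its sample size cannot be improved.

The guarantees are for the splitting algorithm, not for the descent method of [1], and its running time has an exponent that grows with $K$. They also require $sr<m$, so they do not reach the nearly linear sparsity that [4, 5] attain with random codes and many more signals. Theorem 2 shows that such a restriction is unavoidable for a guarantee about individual atoms. It remains open whether efficient recovery from so few signals extends further when every atom is used repeatedly.
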